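# Variable-Length Channel Resolvability for Mixed and Stationary Sources and its Uncomputability for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\delta$-resolvability of a source over a channel is the least rate of random bits needed to generate an input whose output is asymptotically within variational distance $\delta$ of the output due to the source. In this paper, the channel is memoryless with finite alphabets and the source has memory. We first settle a question of Yagi and Han for such channels. Approximating a mixed source as a whole and approximating it component by component require the same variable-length rate for every mixed source if and only if the row entropies of the channel matrix are a linear function of its rows. We then determine the variable-length and fixed-length $\delta$-resolvability of every stationary source. For an ergodic source they equal $(1-\delta)J$ and $J$, where $J$ is the least information rate of a stationary input with the same output law. Our main result is that $J$ cannot be evaluated in general. Its values for irreducible Markov sources and channels with rational transition probabilities are exactly the nonnegative left-computably-enumerable numbers, which include Chaitin's $\Omega$. This remains true when the channel matrix and the square of the transition matrix are strictly positive, whereas $J$ is computable when the transition matrix itself is strictly positive.

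## I. Introduction

Channel resolvability, introduced by Han and Verdú [8], measures the randomness needed to imitate a given input as seen through a channel. Yagi and Han [21] introduced the variable-length version. General limiting formulas are known for both versions [20], [21]. For a memoryless source and a discrete memoryless channel (DMC), Watanabe and Hayashi [19] reduced the fixed-length resolvability to a finite linear program and proved the strong converse.

Yagi and Han [22] took the next step and considered mixed sources, which include all stationary sources through the ergodic decomposition. They defined a variant problem in which each component is approximated separately. For the identity channel they proved that it is equivalent to the original problem, and they deduced a single-letter formula for mixed memoryless sources. They left open whether the equivalence holds for noisy channels.

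In this paper, we determine how far this approach extends for DMCs with finite alphabets. It has two steps: reducing a source to its components, and evaluating the resolvability of a component. For the first step, we characterize the DMCs for which the reduction is valid with arbitrary components (Theorem 2). With stationary components it is valid for every DMC, and we obtain a formula for every stationary source (Theorem 3).

The second step is in general impossible, already for Markov sources. We characterize the numbers that occur as the resolvability of a rational irreducible Markov source over a rational DMC, and they include uncomputable numbers (Theorem 4). This contrasts with the entropy rates and the mutual information rate of the same systems, which are always computable [2]. It also rules out a general second-order expansion. Finally, we show that the resolvability is computable if the rational transition matrix has no zero entry (Theorem 5).

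## II. Problem of Variable-Length Channel Resolvability

Throughout, $\mathcal X$ and $\mathcal Y$ are finite, $W:\mathcal X\to\mathcal Y$ is a DMC, and logarithms are to base 2. A *general source* $\boldsymbol X=\{X^n\}$ is any sequence of random variables $X^n\in\mathcal X^n$. The outputs of $W^n$ due to $X^n$ and to another input $V^n$ are denoted by $Y^n$ and $Z^n$. Letters are indexed by $k$ and component sources by $i$. We write $d(P,Q)=\frac12\|P-Q\|_1$.

A *variable-length uniform random number* $U^{(L_n)}$ is a binary string of random length $L_n\ge0$ that is uniform given its length.

**Definition 1** ([21]). Let $\delta\in[0,1)$. The *variable-length resolvability* $S_{\rm v}(\delta|\boldsymbol X,W)$ is the infimum of $\limsup_n\frac1n\mathbb E[L_n]$ over all inputs $V^n=\varphi_n(U^{(L_n)})$, with $\varphi_n$ deterministic, such that
$$\limsup_{n\to\infty}d(P_{Y^n},P_{Z^n})\le\delta. \tag{1}$$
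Restricting $L_n$ to be deterministic gives the *fixed-length resolvability* $S_{\rm f}(\delta|\boldsymbol X,W)$. □

Both quantities depend on $\boldsymbol X$ only through the output laws. A *mixed source* has $P_{X^n}=\sum_i\alpha_iP_{X_i^n}$, with finitely or countably many general sources $\boldsymbol X_i$ and weights $\alpha_i>0$ that do not depend on $n$.

**Definition 2** ([22]). The quantity $S_{\rm v}^\dagger(\delta|\{\boldsymbol X_i\},W)$ is the infimum of $\limsup_n\frac1n\sum_i\alpha_i\mathbb E[L_n^{(i)}]$ over all inputs $V_i^n=\varphi_n^{(i)}(U^{(L_n^{(i)})})$ such that
$$\limsup_{n\to\infty}\sum_i\alpha_i\,d(P_{Y_i^n},P_{Z_i^n})\le\delta. \tag{2}$$
□

Let $H^\dagger_{[\delta],W^n}(\{X_i^n\})$ be the infimum of $\sum_i\alpha_iH(V_i^n)$ over arbitrary inputs with $\sum_i\alpha_id(P_{Y_i^n},P_{Z_i^n})\le\delta$. For a single component we write $H_{[\delta],W^n}(X^n)$.

**Theorem 1** ([22, Theorem 2 and Remark 1]). For every mixed source and $\delta\in[0,1)$,
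$$S_{\rm v}(\delta|\boldsymbol X,W)\le S_{\rm v}^\dagger(\delta|\{\boldsymbol X_i\},W)=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac1nH^\dagger_{[\delta+\gamma],W^n}(\{X_i^n\}).$$
□

By a diagonal argument, $S^\dagger_{\rm v}$ is therefore the infimum of $\limsup_n\frac1n\sum_i\alpha_iH(V_i^n)$ subject to (2). Likewise, $S_{\rm v}$ is the infimum of $\limsup_n\frac1nH(V^n)$ subject to (1).

## III. Resolvability for Mixed Sources and Memoryless Channels

### A. Definitions

For a function $g$ on $\mathcal Y$, put $Wg(x)=\sum_yW(y|x)g(y)$. The row entropies of the channel are
$$c(x):=H(W(\cdot|x)).$$

**Definition 3.** The channel $W$ is *entropy-linear* if $c=Wg$ for some $g:\mathcal Y\to\mathbb R$. □

Examples are channels with linearly independent rows, deterministic channels, and channels whose rows are permutations of one another.

The normalized information density is
$$\imath_n:=\frac1n\log\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)}.$$
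For an integrable random variable $\xi$, we use the trimmed mean (cf. [13])
$$\mathbb E_{[\delta]}[\xi]:=\min\{\mathbb E[a\xi]:\ 0\le a\le1,\ \mathbb E[a]=1-\delta\}.$$
The minimum is over random variables $a$. It is attained by a function of $\xi$ that discards the upper $\delta$-fraction of the distribution. We have
$$\big|\mathbb E_{[\delta]}[\xi]-\mathbb E_{[\delta]}[\xi']\big|\le\mathbb E|\xi-\xi'|,\qquad \big|\mathbb E_{[\delta]}[\xi]-\mathbb E_{[\delta']}[\xi]\big|\le\sqrt{|\delta-\delta'|\,\mathbb E[\xi^2]}. \tag{3}$$

A stationary source is identified with a shift-invariant law $\mu$ on $\mathcal X^{\mathbb Z}$. These laws form a compact metrizable space in the weak topology, and the map to the output law $\mu W$ is continuous. For such an output law $\nu$, with entropy rate $h(\nu)$, define
$$C(\nu):=\max_{\mu':\,\mu'W=\nu}\int c(x_0)\,d\mu',\qquad J(\nu):=h(\nu)-C(\nu), \tag{4}$$
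where $\mu'$ is stationary. Thus $J(\nu)$ is the least mutual information rate of a stationary input with output $\nu$. By compactness, $C$ is upper semicontinuous.

### B. Theorems

The first theorem answers the question of [22] for DMCs.

**Theorem 2.** For a DMC $W$, the following are equivalent.

- (a) $W$ is entropy-linear.
- (b) $S_{\rm v}(\delta|\boldsymbol X,W)=\limsup_n\mathbb E_{[\delta]}[\imath_n]$ for every general source and every $\delta\in[0,1)$.
- (c) $S_{\rm v}(\delta|\boldsymbol X,W)=S_{\rm v}^\dagger(\delta|\{\boldsymbol X_i\},W)$ for every mixed source and every $\delta\in[0,1)$.
- (d) The equality in (c) holds at $\delta=0$ whenever a stationary memoryless source $\boldsymbol X$ is written as a mixture of two general sources with equal weights.

(Proof) See Sect. IV-B. □

**Remark 1.** The implication (a)⇒(b) is closely related to the spectrum invariancy that Han and Verdú [9] proved for full-rank channels. The channel of [8, Example 1] has two noiseless binary inputs and a third input that produces a fair bit. It is not entropy-linear, and for this channel the proof gives a mixed source with $S_{\rm v}=0<S_{\rm v}^\dagger$ at $\delta=0$. □

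For stationary sources, no condition on the DMC is needed.

**Theorem 3.** Let $\boldsymbol X$ be stationary with law $\int\mu_\theta\,\alpha(d\theta)$, where each $\mu_\theta$ is ergodic. Let $\theta$ have law $\alpha$, and put $J_\theta=J(\mu_\theta W)$. For every DMC $W$ and $\delta\in[0,1)$,
$$S_{\rm v}(\delta|\boldsymbol X,W)=\mathbb E_{[\delta]}[J_\theta],\qquad S_{\rm f}(\delta|\boldsymbol X,W)=\min\{R\ge0:\Pr[J_\theta>R]\le\delta\}. \tag{5}$$
Moreover, $S_{\rm v}=S_{\rm v}^\dagger$ for every mixed source whose components are stationary.

(Proof) See Sect. IV-C. □

**Corollary 1.** If $\boldsymbol X$ is stationary and ergodic with output law $\nu$, then for all $\delta\in[0,1)$,
$$S_{\rm v}(\delta|\boldsymbol X,W)=(1-\delta)J(\nu),\qquad S_{\rm f}(\delta|\boldsymbol X,W)=J(\nu).$$
□

**Remark 2.** If $\nu$ is i.i.d. with marginal $Q$, an i.i.d. input attains the maximum in (4), so $J(\nu)=\min\{I(P,W):PW=Q\}$. Corollary 1 therefore extends the strong converse of [19] to ergodic sources. For the identity channel and memoryless components, (5) gives the finite-alphabet case of [22, Theorem 4]. □

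## IV. Proof of Theorems 2 and 3

### A. Preliminary Lemmas

For a function $\phi$ of one letter, write $\langle\phi\rangle_{\boldsymbol x}=\frac1n\sum_{k=1}^n\phi(x_k)$. By Chebyshev's inequality, for any inputs $V^n$ and any function $g$ on $\mathcal Y$,
$$\langle g\rangle_{Z^n}-\langle Wg\rangle_{V^n}\to0\quad\text{in probability}. \tag{6}$$
Put
$$r_n:=\mathbb E[\imath_n|X^n]=\tfrac1nD(W^n(\cdot|X^n)\|P_{Y^n})\ge0.$$
Let $K$ be the maximum of $\sum_yQ(y)\log^2Q(y)$ over distributions $Q$ on $\mathcal Y$.

**Lemma 1.** For every input $X^n$,
$$\mathbb E\Big[\Big(\frac1n\log\frac1{W^n(Y^n|X^n)}-\langle c\rangle_{X^n}\Big)^2\Big]\le\frac Kn,$$
$$\mathbb E[(\imath_n-r_n)^2]\le\frac{4K}n,\qquad \mathbb E[r_n^2]\le\mathbb E[\imath_n^2]\le2K.$$

(Proof) The output letters are independent given $X^n$, which gives the first bound. For the second, apply the Efron–Stein inequality [4] conditionally on $X^n$. Related variance bounds appear in [16]. With $Y_{\setminus k}$ denoting all output letters except the $k$th,
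$$\mathbb E\big[\mathrm{Var}(\log P_{Y^n}(Y^n)\mid X^n)\big]\le\sum_{k=1}^n\mathbb E\big[\log^2P(Y_k|Y_{\setminus k})\big]\le nK.$$
Combine this with the first bound by Minkowski's inequality. Finally, by the chain rule, $\imath_n$ is a difference of two nonnegative variables, each an average of $n$ terms with second moment at most $K$. The bound on $r_n$ follows from Jensen's inequality. □

**Lemma 2.** For every mixed source,
$$S_{\rm v}^\dagger(\delta|\{\boldsymbol X_i\},W)\le\limsup_n\mathbb E_{[\delta]}[\imath_n].$$
If $R\ge0$ and $\limsup_n\Pr[\imath_n>R]\le\delta$, then $S_{\rm f}(\delta|\boldsymbol X,W)\le R$.

(Proof) We use a standard covering bound [10], [15]. For distributions $P$ on $\mathcal X^n$ and $Q$ on $\mathcal Y^n$, an integer $m\ge1$ and $t>0$, some $2^m$ equiprobable words have output within distance
$$(P\times W^n)\{(\boldsymbol x,\boldsymbol y):W^n(\boldsymbol y|\boldsymbol x)>2^{m-t}Q(\boldsymbol y)\}+2^{-t/2} \tag{7}$$
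of $PW^n$. To see this, draw the words independently from $P$. The displayed pairs contribute at most their probability to the expected distance. By a variance bound, the other pairs contribute at most $\frac12\sum_{\boldsymbol y}(2^{-t}Q(\boldsymbol y)PW^n(\boldsymbol y))^{1/2}\le2^{-t/2}$.

Taking $P=P_{X^n}$, $Q=P_{Y^n}$, $t=\sqrt n$ and $m=\lceil nR+t\rceil$ proves the second assertion.

For the first, draw a component index and then $X^n$ from that component. Let $a=a(r_n)$ attain $\mathbb E_{[\delta]}[r_n]$, and put $\gamma=n^{-1/4}$. Set $L=\lceil n(r_n+2\gamma)\rceil$ with conditional probability $a$, and $L=0$ otherwise. Let $L_n^{(i)}$ have the law of $L$ given the index $i$.

On strings of length $m\ge1$, define $\varphi_n^{(i)}$ by (7), with $P$ the law of $X^n$ given $i$ and $L=m$, and with $Q=P_{Y^n}$ and $t=n\gamma$. Map the empty string to any word. By convexity of $d$, the average distance is at most
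$$\delta+\Pr[\imath_n>r_n+\gamma]+2^{-n\gamma/2}.$$
Also $\frac1n\mathbb E[L]\le\mathbb E_{[\delta]}[r_n]+2\gamma+\frac1n$. Lemma 1 and (3) complete the proof. □

For the converse parts, let $V^n$ satisfy (1). Couple $(V^n,Z^n)$ with the source and its output so that the event $\mathcal E_n=\{Z^n=Y^n\}$ has probability $1-d(P_{Y^n},P_{Z^n})$.

**Lemma 3.** Let $\xi_n\ge0$ have uniformly bounded second moments. Suppose that for every $\gamma>0$,
$$\Pr\Big[\mathcal E_n,\ \frac1n\log\frac1{P_{Y^n}(Y^n)}-\langle c\rangle_{V^n}<\xi_n-\gamma\Big]\to0. \tag{8}$$
Then $\frac1nH(V^n)\ge\mathbb E_{[\delta]}[\xi_n]-o(1)$. If, in addition, $V^n$ takes at most $2^{nR}$ values for large $n$, then $\limsup_n\Pr[\xi_n>R+\gamma]\le\delta$ for every $\gamma>0$.

(Proof) Put $\ell_n=-\frac1n\log P_{V^n}(V^n)\ge0$. We always have $P_{V^n}(V^n)W^n(Z^n|V^n)\le P_{Z^n}(Z^n)$. By Markov's inequality, $P_{Z^n}(Y^n)\le2^{n\gamma}P_{Y^n}(Y^n)$ except with probability $2^{-n\gamma}$.

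Combining these facts with (8), and with the first bound of Lemma 1 for $V^n$, gives $\ell_n\ge\xi_n-3\gamma$ on an event of probability at least $1-\delta-o(1)$. Taking expectations and using (3) proves the first assertion, since $\gamma$ is arbitrary. The second follows from $\Pr[\ell_n>R+\gamma]\le2^{-n\gamma}$. □

### B. Proof of Theorem 2

*1) (a)⇒(b)⇒(c)⇒(d):* Let $c=Wg$. Applying (6) to both $V^n$ and $X^n$ shows that $(\langle c\rangle_{V^n}-\langle c\rangle_{X^n})\mathbf 1_{\mathcal E_n}\to0$ in probability. By Lemma 1, (8) holds with $\xi_n=r_n$. Lemmas 2 and 3, together with (3), now give (b). Theorem 1 and Lemma 2 show that (b) implies (c). Statement (d) is a special case of (c).

*2) (d)⇒(a):* Suppose that $W$ is not entropy-linear. On the convex hull $\Pi$ of the rows of $W$, define
$$C_1(Q):=\max_{P:\,PW=Q}\sum_xP(x)c(x)=\min_{g:\,Wg\ge c}\sum_yQ(y)g(y).$$
The equality is linear programming duality, and finitely many $g$ suffice in the minimum. Concavity of entropy gives $C_1(Q)\le H(Q)$, so $C_1(W(\cdot|x))=c(x)$. Hence $C_1$ is not linear on $\Pi$.

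Since the relative interior of $\Pi$ is connected, it contains a point $Q$ at which the minimum is attained by two functions $g_1,g_2$ with $Wg_1\ne Wg_2$. Being relatively interior, $Q$ equals $PW$ for some strictly positive $P$. Put $f=g_1-g_2$, $m=Wf$ and $g=(g_1+g_2)/2$. Then
$$\sum_xP(x)m(x)=0,\qquad \sum_yQ(y)g(y)=C_1(Q),\qquad c\le Wg-\tfrac12|m|. \tag{9}$$
Let $X^n$ have law $P^n$. Applying Lemma 2 to the i.i.d. input attaining $C_1(Q)$ gives
$$S_{\rm v}(0|\boldsymbol X,W)\le H(Q)-C_1(Q). \tag{10}$$

We now split this source. Put
$$\tau^2=\sum_xP(x)m(x)^2>0,\qquad \sigma^2=\sum_yQ(y)f(y)^2,\qquad M_n(\boldsymbol x)=\sqrt n\langle m\rangle_{\boldsymbol x}.$$
Let $P_{X_1^n}$ and $P_{X_2^n}$ be the distributions
$$P^n(\boldsymbol x)\Big(1\pm\tfrac12\big(\cos M_n(\boldsymbol x)-\mathbb E[\cos M_n(X^n)]\big)\Big),$$
with the plus sign for the first. Their average is $P^n$. By the central limit theorem, with $N$ standard normal,
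$$\mathbb E[\cos M_n(X_1^n)]\to b:=e^{-\tau^2/2}+\tfrac12\mathrm{Var}(\cos\tau N)>e^{-\tau^2/2}.$$

Let $V_1^n,V_2^n$ satisfy (2) with $\delta=0$. Since $P_{Y_i^n}\le2Q^n$, the types of $Y_i^n$ and $Z_i^n$ tend to $Q$ in probability. By (6), for every function $\phi$ on $\mathcal Y$,
$$\langle W\phi\rangle_{V_i^n}\to\sum_yQ(y)\phi(y)\quad\text{in probability}. \tag{11}$$
Expanding the characteristic function of each output letter gives, uniformly in the input word $\boldsymbol v$,
$$\mathbb E\big[\cos(\sqrt n\langle f\rangle_{Z^n})\mid V^n=\boldsymbol v\big]=\cos M_n(\boldsymbol v)\,e^{\langle m^2-W(f^2)\rangle_{\boldsymbol v}/2}+O(n^{-1/2}).$$
For the input $X_1^n$, whose type tends to $P$, the mean of this expression tends to $b\,e^{(\tau^2-\sigma^2)/2}$. For $V_1^n$ it must have the same limit, because the variational distance between the outputs vanishes. Using (11) and $\cos\le1$, we obtain
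$$\liminf_n\mathbb E\big[e^{\langle m^2\rangle_{V_1^n}/2}\big]\ge b\,e^{\tau^2/2}>1.$$
We have $e^{\langle m^2\rangle/2}\le1+K'\langle|m|\rangle$ for a constant $K'$ depending only on $m$. Thus $\liminf_n\mathbb E\langle|m|\rangle_{V_1^n}\ge\Delta$ for some $\Delta>0$ that does not depend on $V_1^n$.

Next, $P_{Y_i^n}\le2Q^n$ and the convergence of types give $H(Y_i^n)\ge nH(Q)-o(n)$. By Fano's inequality the same holds for $Z_i^n$. From (9) and (11),
$$\frac1nH(V_i^n)\ge\frac1nH(Z_i^n)-\mathbb E\langle c\rangle_{V_i^n}\ge H(Q)-C_1(Q)+\frac12\mathbb E\langle|m|\rangle_{V_i^n}-o(1).$$
Hence $S^\dagger_{\rm v}(0|\{\boldsymbol X_i\},W)\ge H(Q)-C_1(Q)+\Delta/4$. In view of (10), statement (d) fails. □

### C. Proof of Theorem 3

The law $\nu_\theta=\mu_\theta W$ is ergodic, since a DMC preserves ergodicity [1]. The Shannon–McMillan–Breiman theorem for stationary, not necessarily ergodic, processes [7] gives
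$$\frac1n\log\frac1{P_{Y^n}(Y^n)}\to h(\nu_\theta)\quad\text{almost surely}. \tag{12}$$

*1) Converse Part:* Let $V^n$ satisfy (1), and include $\theta$ in the coupling. For a word $\boldsymbol v$, let $\hat\mu_{\boldsymbol v}$ be the law of a uniformly random shift of its periodic extension. This law is stationary, so
$$\langle c\rangle_{V^n}\le C(\hat\mu_{V^n}W).$$

For each cylinder set $A$, Chebyshev's inequality gives $\hat\mu_{Z^n}(A)-(\hat\mu_{V^n}W)(A)\to0$ in probability, because disjoint output windows are independent given $V^n$. The ergodic theorem gives $\hat\mu_{Y^n}\to\nu_\theta$. Fix a metric for the weak topology. For each $t>0$, the probability that $\mathcal E_n$ occurs while $\hat\mu_{V^n}W$ is at distance at least $t$ from $\nu_\theta$ therefore tends to zero.

Let $C^t(\nu)$ be the supremum of $C$ over the open ball of radius $t$ about $\nu$. Then
$$\limsup_n\Pr[\mathcal E_n,\ \langle c\rangle_{V^n}>C(\nu_\theta)+\gamma]\le\Pr[C^t(\nu_\theta)>C(\nu_\theta)+\gamma].$$
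By upper semicontinuity, the right side vanishes as $t\downarrow0$. Together with (12), this proves (8) for $\xi_n=J_\theta$. Lemma 3 gives both lower bounds in (5).

*2) Direct Part:* The pairs $(\nu,\mu')$ for which $\mu'$ attains $C(\nu)$ form a Borel set with nonempty compact sections. Such a set has a Borel selector [12, Theorem 18.18]. Let $\mu'_\theta$ be the selected maximizer for $\nu_\theta$. We replace the source by $\int\mu'_\theta\,\alpha(d\theta)$, which has the same output law.

Since $\nu_\theta$ is an extreme point of the set of stationary laws, almost every ergodic component of $\mu'_\theta$ has output $\nu_\theta$. The mean of $c$ under such a component is at most $C(\nu_\theta)$. These means average to $C(\nu_\theta)$, so almost all of them equal it.

Thus $\langle c\rangle_{X^n}\to C(\nu_\theta)$ for the new source. By (12) and Lemma 1, $\imath_n\to J_\theta$ in probability and in $L^1$. Lemma 2 and (3) give both upper bounds.

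*3) Stationary Components:* Decompose each $\boldsymbol X_i$ into ergodic laws, and include $i$ in the index $\theta$. Let $a$ attain $\mathbb E_{[\delta]}[J_\theta]$, and put $\delta_i=1-\mathbb E[a|i]$. Then $\sum_i\alpha_i\delta_i=\delta$, and (5) gives $S_{\rm v}(\delta_i|\boldsymbol X_i,W)\le\mathbb E[aJ_\theta|i]$ when $\delta_i<1$.

Use inputs within $\gamma$ of optimal for these components, and a constant word when $\delta_i=1$. Distances and normalized entropies are bounded, so the reverse Fatou lemma gives $S^\dagger_{\rm v}\le\mathbb E[aJ_\theta]+\gamma=S_{\rm v}+\gamma$. The opposite inequality is in Theorem 1. □

## V. Resolvability for Markov Sources

### A. Definitions

A *rational pair* $(\boldsymbol X,W)$ consists of a stationary irreducible Markov chain on $\mathcal X$, with transition matrix $T$, and a DMC $W$, where all entries of $T$ and $W$ are rational. We write $J(\boldsymbol X,W)$ for $J$ of its output law. By Corollary 1, this number determines both resolvabilities for every $\delta$.

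A stationary process is *1-dependent* if its letters before time 0 are independent of its letters after time 0.

A real number is *computable* if an algorithm approximates it to any prescribed accuracy. It is *left computably enumerable* (left-c.e.) if it is the supremum of a computable sequence of rationals. Chaitin's halting probability $\Omega$ is left-c.e. and is not computable [5].

### B. Theorems

The following is our main result.

**Theorem 4.** A real number $R\ge0$ equals $J(\boldsymbol X,W)$ for some rational pair if and only if it is left-c.e. Every such $R$ is attained by a pair in which $\boldsymbol X$ is 1-dependent and all entries of $W$ and $T^2$ are positive.

(Proof) See Sect. VI-B. □

**Corollary 2.** There is a rational pair such that, for all $\delta\in[0,1)$,
$$S_{\rm f}(\delta|\boldsymbol X,W)=\Omega,\qquad S_{\rm v}(\delta|\boldsymbol X,W)=(1-\delta)\Omega.$$
For this pair and any rational $\delta\in[0,1)$, no computable sequence tending to zero bounds
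$$\Big|\frac1nH_{[\delta],W^n}(X^n)-S_{\rm v}(\delta|\boldsymbol X,W)\Big|.$$
In particular, $H_{[\delta],W^n}(X^n)$ is not $nS_{\rm v}(\delta|\boldsymbol X,W)+O(\sqrt n)$.

(Proof) Take $R=\Omega$ in Theorem 4. The quantity $H_{[\delta],W^n}(X^n)$ is the least entropy of a vertex of an explicit rational polytope, so it is computable uniformly in $n$. A computable error bound would make $\Omega$ computable. □

To show that $T^2$ cannot be replaced by $T$ in Theorem 4, define
$$J_n:=\min\Big\{\frac1nI(V^n;Z^n):P_{Z^n}=P_{Y^n}\Big\}.$$

**Theorem 5.** For every rational pair, $J_n$ is computable uniformly in $n$, converges to $J(\boldsymbol X,W)$, and satisfies
$$J(\boldsymbol X,W)\ge J_n-\frac{\log|\mathcal X|}n.$$
If all entries of $T$ are at least $\varepsilon>0$, then also
$$J(\boldsymbol X,W)\le J_n+\frac{2\log|\mathcal Y|}{\varepsilon n},$$
and hence $J(\boldsymbol X,W)$ is computable.

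(Proof) See Sect. VI-A. □

**Remark 3.** Elkouss and Pérez-García [6] showed that no algorithm approximates the capacity of all finite-state channels; see also [3]. Their construction relies on long-term memory in the channel. Here the channel is memoryless, the source is 1-dependent, and a single instance has an uncomputable value.

Theorems 4 and 5 parallel the results of Hochman and Meyerovitch [11] on the entropies of multidimensional shifts of finite type. We borrow their overall plan of creating a global real parameter, constraining it by a computation, and converting it into entropy. Their tilings are not available in one dimension, and we carry out the computation in conditional expectations instead. □

**Remark 4.** The alphabets in our construction are large and depend on $R$. We make no claim about small alphabets. When $R$ is uncomputable, the channel cannot be entropy-linear. Indeed, for an entropy-linear channel, $J$ is the mutual information rate of the source itself, which is computable by (13) below. □

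## VI. Proof of Theorems 4 and 5

### A. Proof of Theorem 5

Let $\nu$ be the output law. Since $nh(\nu)=H(Y^n|Y_0,Y_{-1},\dots)\ge H(Y^n|X_0)$, we have the classical bounds (cf. [2])
$$H(Y^n)-\log|\mathcal X|\le nh(\nu)\le H(Y^n). \tag{13}$$
Write $nJ_n=H(Y^n)-C_n$, where $C_n$ is the maximum of $\mathbb E\sum_{k=1}^nc(V_k)$ subject to $P_{Z^n}=P_{Y^n}$. This maximum is attained at a vertex of an explicit rational polytope, so $J_n$ is computable. Restricting a stationary maximizer to $n$ letters gives $C_n\ge nC(\nu)$. With (13), this proves the lower bound on $J$.

Concatenate independent copies of an optimal $V^n$ and shift by a uniform offset. This gives a stationary input under which $c$ has mean $C_n/n$. Its output law tends weakly to $\nu$, because a fixed window lies within one block with probability tending to one. Upper semicontinuity gives $\limsup_nC_n/n\le C(\nu)$. Hence $J_n\to J$.

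Now suppose that all entries of $T$ are at least $\varepsilon\in(0,1)$, and let $\pi$ be the stationary distribution. We use Doeblin's regeneration construction. At each time $k$, toss an independent coin with head probability $\varepsilon$. On heads, draw $X_k$ afresh from $\pi$. On tails, use the kernel $(T(x'|x)-\varepsilon\pi(x'))/(1-\varepsilon)$.

Divide time into blocks of length $n$, and condition on the positions $s$ and $t$ of the first and last heads in every block. The coins strictly between these positions remain i.i.d. Thus, when $s<t$, the segment $(X_s,\dots,X_{t-1})$ has the law of $X^{t-s}$ and is independent of all other letters. Replace each such segment by the first $t-s$ letters of an independent copy of the optimal $V^n$. This leaves the output law unchanged.

The number of letters of a block that are not replaced is at most one plus the lengths of its initial and final runs of tails. Its mean is at most $2/\varepsilon$. Since $0\le c\le\log|\mathcal Y|$, a uniform shift gives a stationary input showing that
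$$nC(\nu)\ge C_n-\frac2\varepsilon\log|\mathcal Y|.$$
With (13), this proves the upper bound. □

### B. Proof of Theorem 4

*1) Converse Part:* By Theorem 5, $J(\boldsymbol X,W)=\sup_n(J_n-\frac1n\log|\mathcal X|)$. This number is left-c.e.

*2) Direct Part:* We pass through an auxiliary optimization problem. A *moment problem* consists of:

- a finite set $\Sigma$;
- functions $\Phi_1,\dots,\Phi_m:\Sigma\to\mathbb Q$, called *features*;
- a *cost* $\kappa:\Sigma\to\{0,1,2\}$;
- a stationary 1-dependent Markov chain $(\sigma_k)$ on $\Sigma$, with rational transitions, in which every state has positive probability.

A stationary process $(\sigma'_k)$ on $\Sigma$ is *admissible* if
$$\mathbb E\prod_{k\in I}\Phi_{j_k}(\sigma'_k)=\mathbb E\prod_{k\in I}\Phi_{j_k}(\sigma_k) \tag{14}$$
for every finite $I\subset\mathbb Z$ and all indices $j_k$. Each time contributes at most one factor to these products. Let $\kappa^*$ be the minimum of $\mathbb E[\kappa(\sigma'_0)]$ over admissible processes.

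The first lemma turns a moment problem into a resolvability problem.

**Lemma 4.** Let $p\in(0,\frac12)$ be rational, let $L\ge1$ be an integer, and put $\chi=1-h_2(p)$, where $h_2$ is the binary entropy function. From any moment problem one can effectively construct a rational pair, with $\boldsymbol X$ 1-dependent and with $W$ and $T^2$ strictly positive, such that
$$J(\boldsymbol X,W)=\eta+L\chi\kappa^*.$$
Here $\eta\in[0,\chi]$ is computable uniformly in the data.

(Proof) Rescale the features so that they are integers of absolute value at most some integer $M\ge1$. An input letter is a triple $x=(\sigma,A,w)$, where $\sigma\in\Sigma$, $w\in\{\pm1\}^{2L}$, and $A$ is an $m\times2M$ array of signs whose $j$th row has sum $2\Phi_j(\sigma)$.

The channel outputs $(j,l,\zeta,w')$, using independent randomness as follows.

- The position $(j,l)$ is uniform over the array.
- The sign $\zeta$ is $A_{jl}$, flipped with probability $p$.
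- The word $w'$ is obtained from $w$ by flipping each of its first $L\kappa(\sigma)$ signs with probability $p$, and each remaining sign with probability $\frac12$.

All channel probabilities are positive and rational, and
$$c(x)=\log|\mathcal Y|-\chi-L\chi\kappa(\sigma). \tag{15}$$

The *lift* of a process $(\sigma'_k)$ is the input obtained by choosing each $(A_k,w_k)$ uniformly among the values allowed for $\sigma'_k$, conditionally independently over $k$. Let $\boldsymbol X$ be the lift of $(\sigma_k)$, and let $\nu$ be its output law. This source is a rational 1-dependent Markov chain in which every letter has positive probability. Each row of $T^2$ is therefore the stationary distribution, which is strictly positive.

Given $(\sigma'_k)$, the output letters of its lift are independent with probabilities
$$\frac1{|\mathcal Y|}\Big(1+\zeta\,\frac{(1-2p)\Phi_j(\sigma'_k)}M\Big). \tag{16}$$
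Expanding products of (16) shows that the lift of every admissible process has output law $\nu$.

Conversely, for every input letter $x=(\sigma,A,w)$ and every row $j_0$,
$$\mathbb E\big[\zeta\,\mathbf 1\{j=j_0\}\mid x\big]=\frac{1-2p}{mM}\Phi_{j_0}(\sigma).$$
Since the channel is memoryless, the output law determines all the moments in (14). Thus the $\Sigma$-coordinate of any stationary input with output $\nu$ is admissible, whether or not that input is a lift.

By (15), $C(\nu)=\log|\mathcal Y|-\chi-L\chi\kappa^*$. This gives the formula with $\eta=h(\nu)-\log|\mathcal Y|+\chi$. Each distribution (16) has entropy at least $\log|\mathcal Y|-\chi$, so $0\le\eta\le\chi$. Finally, $\eta$ is computable by (13). □

The second lemma encodes infinitely many polynomial inequalities in one moment problem. The process will consist of random instructions, with a register shared by each two neighboring letters. A register occurs at most twice in any product (14). We can therefore change its mean, while keeping its variance, without changing these moments, provided that the means obey linear relations specified by the instructions. The means are real numbers, so they can store unboundedly much information although the alphabet is finite. The evaluation of polynomials by linear updates is a standard device for weighted automata [18].

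Write $\mathbb N=\{0,1,\dots\}$.

**Lemma 5.** From any integer polynomials $F_0,F_1$ in $q$ variables one can effectively construct a moment problem with the following property. If $F_0\ge0$ on $\mathbb N^q$ and
$$\omega:=\sup\{t\in\mathbb R:F_0(z)\ge tF_1(z)\text{ for all }z\in\mathbb N^q\}$$
lies in $[0,1]$, then $\kappa^*=1-\omega/2$.

(Proof) (i) *Registers.* By adding a variable, assume that neither polynomial depends on $z_q$. Identify the real polynomials of degree at most $\max(\deg F_0,\deg F_1,0)$ with their coefficient vectors in $\mathbb R^N$, equipped with the maximum norm. After dividing $F_0$ and $F_1$ by a common positive integer, we have $\|F_0\|+\|F_1\|\le1$.

Let $e_j$ be the $j$th unit vector. Choose a rational $\rho>0$ so small that the linear maps
$$(\Lambda_j\psi)(z):=\rho\,\psi(z+e_j),\qquad j=1,\dots,q,$$
have operator norm at most one.

A *register value* is a vector $u=(t,\psi)\in\{-2,0,2\}^{1+N}$, viewed as a scalar $t$ and a polynomial $\psi$. For every $r\in[-1,1]$, the probabilities
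$$\Pr[\pm2]=\frac{2+r^2\pm2r}8,\qquad \Pr[0]=\frac{2-r^2}4 \tag{17}$$
define a law with mean $r$ and variance 2.

The unit circle has infinitely many rational points. Assign to each register value four of them that form an orbit under rotation by a right angle, using different orbits for different values. Let $\mathcal B$ be the union of these orbits. For $b\in\mathcal B$, write $u(b)=(t(b),\psi(b))$ for its register value. A uniform point of any orbit has mean zero and covariance $\frac12I_2$.

(ii) *States, cost and features.* Let $\Sigma$ consist of all tuples
$$(a,b^-,b^+,\lambda,s)\in\{0,\dots,q\}\times\mathcal B\times\mathcal B\times\{\pm1\}\times\{0,2\},$$
and set $\kappa=1-t(b^+)/2$. Define
$$\Delta_1=t(b^+)-t(b^-),$$
$$\Delta_2=\begin{cases}\psi(b^+)-\lambda F_0+t(b^+)F_1,&a=0,\\ \psi(b^+)-\Lambda_a\psi(b^-),&a\ne0,\end{cases}$$
$$\Delta_3=\psi(b^+)(0)-s.$$
The features are the indicators $\mathbf 1\{a=j\}$, $0\le j\le q$, and their products with each coordinate of $b^-$, $b^+$, $\Delta_1$, $\Delta_2$ and $\Delta_3$.

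(iii) *The reference chain and a competitor.* We define two processes together. The reference chain uses the parameters $(\bar t,\bar\lambda)=(0,0)$. The competitor uses $(\bar t,\bar\lambda)=(\omega,1)$ and is defined only under the hypothesis of the lemma.

Let the instructions $a_k$ be i.i.d. and uniform on $\{0,\dots,q\}$. Put
$$\bar\psi_k=\begin{cases}\bar\lambda F_0-\bar tF_1,&a_k=0,\\ \Lambda_{a_k}\bar\psi_{k-1},&a_k\ne0,\end{cases}\qquad \bar s_k=\bar\psi_k(0)+\mathbf 1\{a_{k-1}=0\}. \tag{18}$$
The recursion is almost surely well defined, and $\|\bar\psi_k\|\le1$. If $z_j$ counts the occurrences of $j$ since the last zero instruction, up to and including time $k$, then
$$\bar\psi_k(0)=\rho^{z_1+\dots+z_q}\big(\bar\lambda F_0(z)-\bar tF_1(z)\big)\ge0$$
for both parameter choices. Hence $\bar s_k\in[0,2]$.

Given the instructions, draw all the variables $b_k,\lambda_k,s_k$ independently as follows.

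- The coordinates of $u(b_k)$ are independent, with laws (17) and mean vector $(\bar t,\bar\psi_k)$. The point $b_k$ is uniform on the corresponding orbit.
- The sign $\lambda_k$ has mean $\bar\lambda$.
- The variable $s_k\in\{0,2\}$ has mean $\bar s_k$.

The state at time $k$ is $(a_k,b_{k-1},b_k,\lambda_k,s_k)$. Both processes are stationary.

For the parameters $(0,0)$, the triples $(a_k,b_k,\lambda_k)$ are i.i.d. with a strictly positive rational law. The variable $s_k$ is uniform if $a_{k-1}=0$ and is zero otherwise. The resulting process $(\sigma_k)$ is a rational Markov chain in which every state has positive probability. Each $\sigma_k$ is a function of two consecutive terms of an i.i.d. sequence, so the chain is 1-dependent. This completes the construction of the moment problem, which does not use $\omega$.

(iv) *The competitor is admissible.* Condition on all instructions, and put
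$$\xi_k=\big(b_k,\ t(b_k)-\bar t,\ \psi(b_k)-\bar\psi_k\big).$$
For either parameter choice, these vectors are independent, with mean zero and covariance $\mathrm{diag}(\frac12I_2,2I_{1+N})$. The cross terms vanish because $b_k$ has mean zero given $u(b_k)$.

Consider a product in (14). The variables $\lambda_k$ and $s_k$ occur only in its factor at time $k$, and that factor is affine in them. We may therefore replace them by their conditional means.

By (18), $\Delta_1$, $\Delta_2$ and $\Delta_3$ at time $k$ then become linear functions of $(\xi_{k-1},\xi_k)$ plus the constants $0$, $0$ and $-\mathbf 1\{a_{k-1}=0\}$, respectively. The coefficients of these linear functions depend only on $a_k$. The coordinates of $b_{k-1}$ and $b_k$ are themselves coordinates of $\xi_{k-1}$ and $\xi_k$.

The product is thus a polynomial in the vectors $\xi_k$ whose coefficients do not depend on $(\bar t,\bar\lambda)$. It has degree at most two in each $\xi_k$, because $\xi_k$ occurs only at times $k$ and $k+1$. Its conditional expectation is therefore the same for both parameter choices. This proves (14), and hence
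$$\kappa^*\le1-\omega/2.$$

(v) *No admissible process has smaller cost.* Let $\sigma'_k=(a_k,b_k^-,b_k^+,\lambda_k,s_k)$ be admissible. The indicator features show that its instructions are i.i.d. and uniform.

Summing suitable instances of (14) at times $k$ and $k+1$ shows that the inner product $b_k^+\cdot b_{k+1}^-$ has mean one, as it does in the reference chain. Both are unit vectors. Hence $b_k^+=b_{k+1}^-$ almost surely, and we call this point $b_k$.

The moments (14) also determine the integral of each $\Delta_j(\sigma'_k)$ over every cylinder set of instructions. The conditional expectations of $\Delta_1,\Delta_2,\Delta_3$ given the entire instruction sequence are therefore the same as in the reference chain, namely $0$, $0$ and $-\mathbf 1\{a_{k-1}=0\}$.

Let $\hat t_k,\hat\psi_k,\hat\lambda_k,\hat s_k$ be the conditional expectations of $t(b_k),\psi(b_k),\lambda_k,s_k$ given that sequence. The relation for $\Delta_1$ says that $\hat t_k=\hat t_{k-1}$. By stationarity, $\hat t_0$ is then a shift-invariant function of an i.i.d. sequence. It is therefore almost surely equal to the constant $\hat t=\mathbb E[t(b_0)]$. The other two relations give
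$$\hat\psi_k=\begin{cases}\hat\lambda_kF_0-\hat tF_1,&a_k=0,\\ \Lambda_{a_k}\hat\psi_{k-1},&a_k\ne0,\end{cases}\qquad \hat\psi_k(0)=\hat s_k\ge0\ \text{ if }a_{k-1}\ne0.$$

Fix $z\in\mathbb N^q$ with $z_q\ge2$, and put $\ell=z_1+\dots+z_q$. With positive probability, $a_0=0$ and the word $a_1\cdots a_\ell$ contains each $j\ge1$ exactly $z_j$ times. On this event $a_{\ell-1}\ne0$. Since $\hat\lambda_0\le1$ and $F_0(z)\ge0$,
$$0\le\hat\psi_\ell(0)=\rho^\ell\big(\hat\lambda_0F_0(z)-\hat tF_1(z)\big)\le\rho^\ell\big(F_0(z)-\hat tF_1(z)\big).$$
The polynomials do not depend on $z_q$, so $F_0\ge\hat tF_1$ on all of $\mathbb N^q$. Hence $\hat t\le\omega$, and the cost $1-\hat t/2$ is at least $1-\omega/2$. □

We now complete the direct part. The value $R=0$ is attained with one-letter alphabets, so let $R>0$ be left-c.e. Fix a rational $p\in(0,\frac12)$ with $\chi\le R/4$. Then fix an integer $L$ such that $\beta:=L\chi$ satisfies $R\le\beta\le3R/2$.

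Let $E_0,E_1,\dots$ be a standard enumeration of the computably enumerable subsets of $\mathbb N^2$. We use two classical results.

- By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is an integer polynomial $\Gamma$ such that $(z_1,z_2)\in E_e$ if and only if $\Gamma(e,z_1,\dots,z_q)=0$ for some $z_3,\dots,z_q\in\mathbb N$.
- By Kleene's recursion theorem [17], if sets $E'_e\subset\mathbb N^2$ are computably enumerable uniformly in $e$, then $E'_e=E_e$ for some $e$.

For each $e$, apply the constructions of Lemmas 5 and 4 to
$$F_0(z)=z_1+z_2\,\Gamma(e,z)^2,\qquad F_1(z)=z_2.$$
We obtain a rational pair and a number $\eta_e\in[0,\chi]$ that is computable uniformly in $e$. Define
$$\omega_e:=2-\frac{2(R-\eta_e)}\beta.$$
Since $\beta/2\le3R/4\le R-\eta_e\le\beta$, we have $\omega_e\in[0,1]$. Because $R$ is left-c.e., the sets
$$E'_e=\{(z_1,z_2)\in\mathbb N^2:z_2\ge1,\ z_1/z_2>\omega_e\}$$
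are computably enumerable uniformly in $e$. Choose $e$ with $E'_e=E_e$.

For this $e$, the inequality $F_0(z)\ge tF_1(z)$ holds automatically when $z_2=0$. When $z_2\ge1$, it reads
$$t\le\frac{z_1}{z_2}+\Gamma(e,z)^2.$$
If $\Gamma(e,z)\ne0$, the right side is at least $1\ge\omega_e$. On the zeros of $\Gamma(e,\cdot)$, it ranges over exactly the rationals greater than $\omega_e$. The number $\omega$ in Lemma 5 is therefore $\omega_e$. Lemmas 4 and 5 now give
$$J(\boldsymbol X,W)=\eta_e+\beta\Big(1-\frac{\omega_e}2\Big)=R.$$
The pair has the additional properties stated in the theorem by Lemma 4. □
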